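# The inverse Column-Updating method at a singular root: the golden ratio and faster rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

At a simple singular root of a nonlinear system, Newton's method reduces the error by the factor $1/2$. The factor known for Broyden's "good" method is $q=(\sqrt5-1)/2$. We ask which factors the inverse Column-Updating method (ICUM) attains there, and whether $q$ is intrinsic to secant updating. We treat both methods in dimension $n\ge2$, assuming for ICUM that a certain second-derivative vector has a single largest entry. Convergence with factor $q$ along the null direction is stable if the spectrum of a matrix that the updates leave essentially unchanged lies inside an explicit curve. It is unstable if an eigenvalue lies outside. Just beyond one point of the curve, convergence is faster than $q$ on open sets of initial data (for ICUM, one row of the Jacobian must be nonzero). Finally, for every $r>0$ there are open, though possibly very small, sets of initial data on which the R-factor is at most $r$. This holds for Broyden's method at every simple singular root, and for ICUM when one equation dominates the others.

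**Key words.** Nonlinear systems, singular roots, inverse Column-Updating method, Broyden's method.

## 1 Introduction

We consider the system $F(x)=0$, where $F:\mathbb R^n\to\mathbb R^n$ has Jacobian $J(x)$, and the secant iteration

$$x_{k+1}=x_k-H_kF(x_k),\qquad H_{k+1}=H_k+\frac{(s_k-H_ky_k)u_k^T}{u_k^Ty_k}. \tag{1.1}$$

Here $H_0$ is nonsingular, $s_k=x_{k+1}-x_k$ and $y_k=F(x_{k+1})-F(x_k)$. In ICUM (Martínez and Zambaldi [1992]), $u_k$ is the canonical vector that selects the entry of $y_k$ of largest modulus. In Broyden's method (Broyden [1965]), $u_k=H_k^Ts_k$.

Lopes and Martínez [1995] studied ICUM at roots with nonsingular Jacobian. One of their experiments lies outside that theory. For the Chandrasekhar equation with $c=1$, where the Jacobian at the root is singular, they report 11 iterations for Newton, 18 for ICUM and 33 for Broyden. The two secant methods were started with a diagonal matrix. This suggests a question: does a secant method have a definite rate at a singular root, or does the rate depend on the part of $H_0$ that is never corrected?

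The known results point to a definite rate. At a simple singular root, Newton's factor is $1/2$ (Reddien [1978], Griewank [1980]). The scalar secant method has the factor

$$q=(\sqrt5-1)/2$$

at a double root (see Díez [2003]). Decker and Kelley [1985] obtained the same factor for Broyden's method, with $x_0$ near the null line and $H_0^{-1}$ close to $J(x_0)$. Mannel [2023] enlarged the set of starting points by means of a preliminary Newton-like step, and proved that the matrices converge. Faster rates have been obtained by modifying the methods (Kelley and Suresh [1983], Dallas and Pollock [2022]). We know of no such analysis for ICUM, and of no open set of data on which either unmodified method was proved to beat $q$.

We show that the rate does depend on the uncorrected part of $H_0$. In Section 2 we reduce both methods to one rational map. In Section 3 we find the threshold for stability of the factor $q$. In Section 4 we show that crossing the threshold can accelerate convergence. In Section 5 we construct open sets of data with arbitrarily small R-factor. The hypotheses needed for ICUM are stated with each theorem. Section 6 contains final remarks.

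## 2 The iteration near a simple singular root

Throughout, $\|\cdot\|$ is the Euclidean norm and $\varphi=1/q$.

**Assumption A1.** We have $n\ge2$, $F$ is $C^3$ near a root $x_*$, and $A=J(x_*)$ has rank $n-1$. For a unit null vector $\phi$ of $A$, the vector $d=\frac12F''(x_*)(\phi,\phi)$ is not in the range of $A$. In the case of ICUM, there is an index $j$ with $|d_j|>|d_i|$ for all $i\ne j$.

We assume A1 from now on. Let $X=\phi^\perp$ and $Q=I-\phi\phi^T$. Write

$$x_k=x_*+t_k\phi+t_k^2z_k,\qquad z_k\in X.$$

By Taylor's formula with integral remainder, $F(x_k)/t_k^2$ is a $C^1$ function of $(t_k,z_k)$. Its value at $t_k=0$ is $d+Az_k$.

Given $H$, put $u=e_j$ for ICUM and $u=H^T\phi$ for Broyden's method. If $u^Td\ne0$, define

$$\Pi=I-\frac{du^T}{u^Td},\qquad G=QH\Pi,\qquad M=(I-\Pi AG)|_{u^\perp}.$$

We call $P=(\Pi,G)$ the *frozen part* of $H$, and $M$ the *reduced matrix*. The frozen part of $H_k$ is denoted by $P_k$. For ICUM it does not involve column $j$.

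We consider only frozen parts for which $G$ maps $u^\perp$ bijectively onto $X$. By A1, $\Pi A$ maps $X$ bijectively onto $u^\perp$. So every $M$ without the eigenvalue 1 comes from such a frozen part.

The *shape* of iteration $k\ge1$ is

$$S_k=(\lambda_k,z_{k-1},z_k,\tau_k),\qquad \lambda_k=t_k/t_{k-1},\qquad \tau_k=t_k\phi^TH_0\Pi_0 .$$

For Broyden's method $\tau_k=0$, and this coordinate is omitted.

Fix $P$. For a shape $S=(\lambda,z_-,z,\tau)$, let

$$R=d+Az,\quad R_-=\lambda^{-2}(d+Az_-),\quad p=\frac{u^TR}{u^T(R_--R)},\quad \bar R=(1+p)R-pR_- .$$

Define $\Phi(S)=(\lambda_+,z,z_+,\lambda_+\tau)$ by

$$\lambda_+=1+p(1-1/\lambda)-\tau\bar R,\qquad \lambda_+^2z_+=(1+p)z-p\lambda^{-2}z_--G\bar R. \tag{2.1}$$

We call $S$ *regular* if $\lambda$, $\lambda-1$, $\lambda_+$, $u^TR_-$ and $u^T(R-R_-)$ are nonzero. For ICUM we also require that entry $j$ of $R-R_-$ be strictly largest in modulus.

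Since $u^T\bar R=0$, applying $\Pi A$ to (2.1) gives

$$\lambda_+^2\,\Pi Az_+=M\,\Pi A\big[(1+p)z-p\lambda^{-2}z_-\big]. \tag{2.2}$$

**Lemma 2.1.** *Let $S_k$ range over a compact set of regular shapes, let $H_{k-1}$ be nonsingular, and let $t_k\ne0$ and $P_{k-1}-P$ be small. Then $H_k$ is well defined and nonsingular. The pair $(S_{k+1},P_k)$ is a $C^1$ function of $(t_k,S_k,P_{k-1})$ that extends to $t_k=0$, and*

$$P_k=P_{k-1}+O(t_k^2),\qquad S_{k+1}=\Phi(S_k)+O(|t_k|+\|P_{k-1}-P\|).$$

**Proof.** We have $y_{k-1}=t_k^2(R-R_-+O(t_k))$. So ICUM changes column $j$, and $H_k\Pi=H_{k-1}\Pi$. Moreover, $\det H_k/\det H_{k-1}=-u^TF(x_{k-1})/u^Ty_{k-1}\ne0$.

For Broyden's method, the frozen part of $H$ and the restriction $H^{-1}|_X$ determine each other smoothly, because the latter is the inverse of $G|_{u^\perp}$. In direct form, the update adds $F(x_k)s_{k-1}^T/\|s_{k-1}\|^2$ to $H_{k-1}^{-1}$. Now

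$$s_{k-1}=t_k(1-1/\lambda)\phi+t_k^2(z-\lambda^{-2}z_-).$$

So the restriction to $X$ changes by $t_k^2$ times a $C^1$ function. The updated matrix maps $X$ onto a hyperplane close to $u^\perp$, and it maps $s_{k-1}$ to $y_{k-1}$, which is transversal to that hyperplane. Hence it is nonsingular.

In both cases, compute $p$ and $\bar R$ using $P_k$, with $F(x_k)/t_k^2$ and $F(x_{k-1})/t_k^2$ in place of $R$ and $R_-$. Then $F(x_k)=t_k^2\bar R-py_{k-1}$, and the secant equation gives

$$s_k=ps_{k-1}-t_k^2H_k\Pi_k\bar R.$$

The components of this identity along $\phi$ and in $X$ are (2.1). QED.

**Lemma 2.2.** *Let $K$ be a compact set of regular shapes with $\tau=0$ that is invariant and asymptotically stable for $\Phi$ restricted to $\{\tau=0\}$. Suppose that, for some $m$, the geometric mean of $|\lambda|$ over any $m$ consecutive points of an orbit in $K$ lies in $(r_1,r_2)$, where $r_2<1$. Let $S_*$ have a regular orbit tending to $K$, and let $V$ be a neighborhood of $K$. Then there is $\varepsilon>0$ such that*

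$$0<|t_0|<\varepsilon,\qquad \|P_0-P\|<\varepsilon,\qquad \|S_1-S_*\|<\varepsilon \tag{2.3}$$

*imply that the method is well defined, $P_k-P_0=O(t_0^2)$, $S_k\in V$ for large $k$, and*

$$r_1\le\liminf\|x_k-x_*\|^{1/k}\le\limsup\|x_k-x_*\|^{1/k}\le r_2.$$

*If $S_*\in K$, the data $(x_0,H_0)$ satisfying (2.3) form an open set that contains data with $x_0$ arbitrarily close to $x_*$.*

**Proof.** Shrink $V$ so that its closure is compact and regular. By asymptotic stability, there are a compact neighborhood $W$ of $K$ in $\{\tau=0\}$ and a multiple $m'$ of $m$ with the following properties:

- the first $m'$ iterates of $W$ lie in the interior of $V$;
- $\Phi^{m'}(W)$ lies in the interior of $W$;
- the bounds on the geometric means hold along these iterates.

These properties persist if each step is perturbed by a sufficiently small amount.

By Lemma 2.1, for small $\varepsilon$ the true shapes follow the orbit of $S_*$ until their first three coordinates are in $W$ and $\tau_k$ is as small as we wish. From then on they obey the restricted map, with perturbations $O(|t_k|+\|\tau_k\|+\|P_{k-1}-P\|)$. By induction on blocks of $m'$ steps, $t_k$ and $\tau_k$ decay geometrically and $P_k-P_0=O(t_0^2)$. So the perturbations remain small. Since $\|x_k-x_*\|\sim|t_k|$, the bounds follow.

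Conditions (2.3) are open. Given $S_*\in K$ and a small $t_0$, take $x_0,x_1$ with shape $S_*$. Define $H_0=G$ on $u^\perp$ and $H_0F(x_0)=x_0-x_1$. This matrix is nonsingular because $t_1\ne t_0$, and it gives $P_0=P$ and $S_1=S_*$. QED.

In Sections 4 and 5 we use reduced matrices of rank one. Choose $a$ in the range of $A$, and $u$, such that $u^Ta=u^Td\ne0$. This is always possible for Broyden's method. For ICUM it is possible if row $j$ of $A$ is nonzero. Let $M$ be $\mu\ne1$ times a projection onto the line spanned by $a-d$.

Let $\mathcal N$ be the three-dimensional set of shapes with $\tau=0$ and $Az_-,Az\in\operatorname{span}\{a\}$. By (2.2), $\Phi^2$ maps $\{\tau=0\}$ into $\mathcal N$. So in Lemma 2.2 it is enough to check asymptotic stability within $\mathcal N$.

Along an orbit in $\mathcal N$, write $t_k^2Az_k=\sigma_ka$ and $f_k=(t_k^2+\sigma_k)/(1-\mu)$. Then

$$p_k=\frac{f_k}{f_{k-1}-f_k},\quad t_{k+1}=t_k+p_k(t_k-t_{k-1}),\quad \sigma_{k+1}=\mu[\sigma_k+p_k(\sigma_k-\sigma_{k-1})]. \tag{2.4}$$

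## 3 The threshold for the golden ratio

Let $S_g=(q,0,0,0)$, and define

$$\mathcal D=\{\mu\in\mathbb C:\ |\mu|\,(|\mu|+|q^3-\mu|)<q^6\}.$$

The real points of $\mathcal D$ form the interval $(-q^3/2,q^3)$, where $q^3=\sqrt5-2$.

**Theorem 3.1.** *Let $P$ be a frozen part with reduced matrix $M$.*

*(a) Suppose that all eigenvalues of $M$ lie in $\mathcal D$. Let $\lambda_*\in(0,1)$ and $C>0$. If $\|\tau_1\|\le C$, and $t_0\ne0$, $z_0$, $z_1$, $\lambda_1-\lambda_*$ and $P_0-P$ are small enough, then the method is well defined and*

$$\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}\to q,\qquad \frac{F(x_k)}{t_k^2}\to d .$$

*(b) Suppose that some eigenvalue of $M$ satisfies the reverse strict inequality. Then there is $\varepsilon>0$ such that the data $(x_0,H_0)$ for which $0<|t_0|\le\varepsilon$, $\|P_0-P\|\le\varepsilon$ and $\|S_k-S_g\|\le\varepsilon$ for all $k$ form a set of Lebesgue measure zero.*

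**Proof.** If $z_-=z=0$, then $p=\lambda^2/(1-\lambda^2)$, $\bar R=0$, $z_+=0$ and $\lambda_+=1/(1+\lambda)$. So $S_g$ is fixed for every $P$. The orbit of $(\lambda_*,0,0,\tau)$ is regular and tends to $S_g$.

At $S_g$ we have $p=q$. With $b=\Pi Az$, the linearization of (2.2) is $b_+=q^{-3}M(b-b_-)$. The derivative of $\Phi$ is block triangular. Its eigenvalues are $-q^2$ (from $\lambda$), $q$ (from $\tau$), and the roots of

$$\zeta^2-\kappa\zeta+\kappa=0,\qquad \kappa=\mu/q^3,\quad \mu\in\operatorname{spec}M. \tag{3.1}$$

By the Schur–Cohn test, the roots of $\zeta^2+a_1\zeta+a_0$ lie in the open unit disc if and only if $|a_1-a_0\bar a_1|<1-|a_0|^2$. By continuity, roots in the closed disc imply the weak inequality. For (3.1), the strict inequality says that $\mu\in\mathcal D$.

(a) Apply Lemma 2.2 with $K=\{S_g\}$, using the compactness of $\{\|\tau\|\le C\}$. Near $S_g$, in a suitable norm,

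$$\|S_{k+1}-S_g\|\le\vartheta\|S_k-S_g\|+O(|t_k|),\qquad \vartheta<1,$$

because $S_g$ is fixed for every frozen part. Hence $S_k\to S_g$.

(b) The $C^1$ map $(t_k,S_k,P_{k-1})\mapsto(t_{k+1},S_{k+1},P_k)$ fixes $(0,S_g,P)$ and has there an eigenvalue of modulus greater than 1. Split the space as $E^u\oplus E^{cs}$, with adapted norms.

In a small neighborhood, suppose that the $E^u$ part of the difference of two points is at least as large as its $E^{cs}$ part. The same is then true of their images, and the $E^u$ part grows by a fixed factor greater than 1. So each translate of $E^u$ contains at most one point whose orbit stays in the neighborhood. By Fubini's theorem, these points form a null set.

For small $\varepsilon$, the data in (b) give such points, since $t_k$ decays geometrically. Finally, $(x_0,H_0)$ is a $C^1$ function of $(t_1,S_1,P_0)$, and both have $n+n^2$ coordinates. So the data also form a null set. QED.

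**Corollary 3.1.** *Let $3-\sqrt5<\omega<\sqrt5/2$ and $H_0=\omega J(x_0)^{-1}$. If $t_0\ne0$ and $z_0$ are small enough, both methods converge as in Theorem 3.1(a).*

**Proof.** For $z\in X$,

$$J(x_0)\Big(\frac{\alpha}{2t_0}\phi+z\Big)=\alpha d+Az+O(t_0)(|\alpha|+\|z\|).$$

Let $(t_0,z_0)\to0$. It follows that $\lambda_1\to1-\omega/2$, $z_1\to0$ and $\tau_1$ is bounded. Also, $P_0$ tends to a frozen part with $M=(1-\omega)I$. The hypothesis on $\omega$ says that $1-\omega\in\mathcal D$. QED.

## 4 Just beyond the threshold

We show here that a worse frozen part can give a better rate.

**Theorem 4.1.** *In the case of ICUM, assume that row $j$ of $A$ is nonzero. For every small $\eta>0$ there is an open set of data, containing data with $x_0$ arbitrarily close to $x_*$, on which the lower and upper limits of $\|x_k-x_*\|^{1/k}$ are both*

$$q\,(1-\gamma\eta+o(\eta)),\qquad \gamma=0.33\ldots$$

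*The frozen parts of these data are close to one whose reduced matrix has eigenvalues $q^3(1+\eta),0,\dots,0$.*

**Proof.** Take $\mu=q^3(1+\eta)$ in (2.4). On $\mathcal N$, the eigenvalues at $S_g$ are $-q^2$ and a conjugate pair of modulus $\sqrt{1+\eta}$. At $\eta=0$ the pair is $\zeta,\bar\zeta$, where $\zeta=e^{i\pi/3}$.

We use the Neimark–Sacker theorem (Kuznetsov [2004], Chapters 4 and 5). Since $\zeta^l\ne1$ for $1\le l\le4$, the map on the center manifold at $\eta=0$ has the normal form

$$\xi\mapsto\zeta\xi(1+c|\xi|^2)+O(|\xi|^4).$$

If $\operatorname{Re}c<0$, then for small $\eta>0$ there is an asymptotically stable invariant closed curve, on which $|\xi|^2=\eta/(2|\operatorname{Re}c|)+o(\eta)$.

To compute $c$, put $\theta_k=f_k/f_{k-1}$ and $B_k=\sigma_k/(t_k^2+\sigma_k)$. By (2.4),

$$\lambda_k^2=\theta_k\frac{1-B_k}{1-B_{k-1}},\qquad \frac{\theta_k}{1-\theta_k}=\lambda_k\frac{1-\lambda_{k+1}}{1-\lambda_k},$$

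$$(1-\theta_k)\theta_{k+1}B_{k+1}=\mu(B_k-B_{k-1}).$$

Let $\eta=0$, $L_k=\ln(\lambda_k/q)$, $\Theta_k=\ln(\theta_k/q^2)$ and $U_k=(1-\theta_k)\theta_{k+1}/q^3-1$. Up to cubic terms,

$$2L_k=\Theta_k-(B_k-B_{k-1})-\tfrac12(B_k^2-B_{k-1}^2),$$

$$\Theta_k+\tfrac q2\Theta_k^2=\varphi L_k-L_{k+1}+\tfrac{\varphi^2}2(L_k^2-L_{k+1}^2),$$

$$U_k=\Theta_{k+1}-q\Theta_k+\tfrac12\Theta_{k+1}^2-\tfrac q2\Theta_k^2-q\Theta_k\Theta_{k+1}.$$

We also have the exact relation

$$B_{k+1}-B_k+B_{k-1}=-U_kB_{k+1}. \tag{4.1}$$

Expand each variable on the center manifold in the form

$$L=2\operatorname{Re}(L^{(1)}\xi+L^{(2)}\xi^2)+L^{(0)}|\xi|^2+\cdots,$$

with the normalization $L^{(1)}=1$. Equating the coefficients of $\xi$, $\xi^2$ and $|\xi|^2$ in the last four equations gives the following values, rounded to three decimals.

| | $\xi$ | $\xi^2$ | $\xi\bar\xi$ |
|---|---|---|---|
| $L$ | $1$ | $0.559+0.433i$ | $-0.894$ |
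| $\Theta$ | $1.118-0.866i$ | $3.368-0.102i$ | $-1.789$ |
| $B$ | $-1.191+0.331i$ | $0.191-0.740i$ | $2.944$ |
| $U$ | $0.618+1.070i$ | $-4.309+4.661i$ | $-1.155$ |

Since $\zeta-1+\bar\zeta=0$, the coefficient of $\xi^2\bar\xi$ in (4.1) gives

$$i\sqrt3\,B^{(1)}c=-\Big(U^{(0)}B^{(1)}\zeta+U^{(1)}B^{(0)}+\overline{U^{(1)}}B^{(2)}\zeta^2+U^{(2)}\overline{B^{(1)}\zeta}\Big).$$

Thus $c\approx-1.335-2.07i$. So the curve exists, and its points are regular because they are close to $S_g$.

On the curve, $\xi_{k+1}=\zeta\xi_k+O(\eta^{3/2})$. The terms in $\xi$ and $\xi^2$ therefore cancel, to this order, over six consecutive steps. The mean of $L$ over six steps is $-\gamma\eta+o(\eta)$, where $\gamma=|L^{(0)}|/(2|\operatorname{Re}c|)$. Apply Lemma 2.2 with $m=6$. QED.

## 5 Arbitrarily fast convergence

For ICUM we need the following hypothesis in this section.

**Assumption A2.** There is $a\ne0$ in the range of $A$ such that $|a_j|\ge4|a_i|$ and $|d_j|\ge4|d_i|$ for all $i\ne j$.

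If row $j$ of $A$ is nonzero, A2 holds after multiplying equation $j$ by a large constant. It also holds for $F(x)=(x_1^2+4x_2,\,x_2)$, for which Newton's method halves the first coordinate at every step.

**Theorem 5.1.** *Consider Broyden's method under A1, or ICUM under A1 and A2. For every $r>0$ there is an open set of data $(x_0,H_0)$, containing data with $x_0$ arbitrarily close to $x_*$, on which the method is well defined and*

$$\limsup\|x_k-x_*\|^{1/k}\le r.$$

We shall construct attracting cycles of $\Phi$. Each cycle starts with a nearly Newtonian step. The following steps converge superlinearly to a point that narrowly misses the root. The iteration then stalls, and this produces another nearly Newtonian step. The cycle is made attracting by tuning $\mu$, as in the creation of sinks near a homoclinic tangency (Newhouse [1974]).

Put $\nu=\mu/(1-\mu)$ and $h_k=(t_k-t_{k-1})/(f_k-f_{k-1})$. The bracket in (2.4) equals $-[t_k^2+p_k(t_k^2-t_{k-1}^2)]$. So (2.4) becomes

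$$t_{k+1}=t_k-h_kf_k,\qquad f_{k+1}=t_{k+1}^2+g_{k+1},\qquad h_{k+1}=\frac{h_k}{1-f_{k+1}/f_k}, \tag{5.1}$$

where

$$g_{k+1}=\nu(t_{k+1}-t_k)(t_{k+1}-t_{k-1})=\nu h_k^2f_kf_{k-1}.$$

For a solution of (5.1), the values $t_k,h_k,f_k$ with $k\ge6$ are determined by $t_6$ and $Y=(h_5,f_4,f_5,\nu)$.

**Lemma 5.1.** *On the complex polydisc $|h_5|<2.5$, $|f_4|<0.04$, $|f_5|<0.008$, $|\nu|<0.4$ there is a holomorphic function $\Sigma(Y)$, real for real $Y$, with*

$$|\Sigma|\le3.74\,|\nu h_5^2f_4f_5|<0.003.$$

*If the entries of $Y$ are nonzero and $t_6=\Sigma(Y)$, the solution exists for all $k\ge6$, is holomorphic in $Y$, and satisfies*

$$|f_k/f_{k-1}|\le0.11,\quad |h_k|\le3,\quad |t_k|\le3.4|f_k|,\quad |f_k/g_k-1|\le0.012 .$$

**Proof.** Given a sequence $\chi=(\chi_k)_{k\ge6}$ with $\|\chi\|_\infty<0.1$, define

$$\theta_k=(1+\chi_k)\nu h_{k-1}^2f_{k-2},\quad f_k=\theta_kf_{k-1},\quad h_k=\frac{h_{k-1}}{1-\theta_k},\quad t_k=\sum_{l\ge k}h_lf_l .$$

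By induction, $|\theta_6|\le0.11$, $|\theta_k|\le0.032\cdot0.11^{k-7}$ for $k\ge7$, and $|h_k|\le3$. The quotient $t_k/f_k=h_k+h_{k+1}\theta_{k+1}+\cdots$ is holomorphic and bounded by $3.4$.

Hence the holomorphic map $\chi\mapsto\big((1+\chi_k)t_k^2/f_k\big)_{k\ge6}$ takes values in the closed ball of radius $0.012$. By Cauchy's estimate it is a contraction of that ball. Its fixed point is holomorphic in $Y$ and gives a solution of (5.1). Put $\Sigma=t_6$. QED.

We call this the *landing solution* with data $Y$.

Now start (5.1) from

$$t_0=1,\qquad (1/h_0,\,f_{-1},\,f_0)=(2,1,1)+v,$$

and define $T(v,\nu)=t_6-\Sigma(Y)$. For $v=0$, the first step is Newton's step for $t^2=0$.

**Lemma 5.2.** *The function $T(0,\cdot)$ has a zero $\nu_*\in(-0.3405,-0.34)$ of odd order. At $(0,\nu_*)$, the derivatives of $T$ along $v^+=(1-\nu_*,2,0)$ and $v^-=(1,0,0)$ are positive.*

**Proof.** For $v=0$ we have

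$$t_1=\tfrac12,\qquad f_1=\frac{1+\nu}4,\qquad t_2=\frac{1-\nu}{3-\nu},\qquad f_2=\frac{1-\nu+2\nu^2}{(3-\nu)^2}.$$

For $\nu\in[-0.3405,-0.34]$ we obtain the enclosures below. We use (2.4), the first expression for $g_{k+1}$, and $h_k=h_{k-1}(1+p_k)$. Each formula is monotone in each argument on the preceding boxes, so it suffices to evaluate it at corners.

| $k$ | $t_k$ | $f_k$ | $p_k$ | $h_k$ |
|---|---|---|---|---|
| 1 | 0.5 | [0.164875, 0.165] | [0.1974, 0.1977] | [0.5987, 0.5989] |
| 2 | [0.40119, 0.40129] | [0.14084, 0.14091] | [5.829, 5.880] | [4.08, 4.13] |
| 3 | [−0.180, −0.174] | [−0.1022, −0.1015] | [−0.4206, −0.4187] | [2.36, 2.41] |
| 4 | [0.063, 0.068] | [0.0312, 0.0328] | [−0.245, −0.233] | [1.78, 1.85] |
| 5 | [0.003, 0.012] | [0.0033, 0.0041] | [0.11, 0.16] | [1.97, 2.15] |

So $Y$ lies in the polydisc and $|\Sigma|<0.001$. Direct evaluation gives $t_6=-0.0012\ldots$ at $\nu=-0.3405$ and $t_6=0.0013\ldots$ at $\nu=-0.34$. The analytic function $T(0,\cdot)$ changes sign, so it has a zero of odd order.

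Denote directional derivatives by a dot. In both directions $\dot t_0=\dot f_0=0$. The vector $4(\dot t_1,\dot f_1)$ equals $(1-\nu,1+\nu^2)$ for $v^+$ and $(1,1-\nu)$ for $v^-$. Both are positive combinations of $(1,0.83)$ and $(1,1.35)$, so it is enough to treat these two vectors. For $k\ge1$,

$$\dot t_{k+1}=(1+p_k)(\dot t_k-h_k\dot f_k)-p_k(\dot t_{k-1}-h_k\dot f_{k-1}),$$

$$\dot f_{k+1}=[2t_{k+1}+\nu(2t_{k+1}-t_k-t_{k-1})]\dot t_{k+1}-\nu(t_{k+1}-t_{k-1})\dot t_k-\nu(t_{k+1}-t_k)\dot t_{k-1}.$$

For the two vectors, $(\dot t_2,\dot f_2,\dot t_3)$ lies respectively in

$$[0.602,0.603]\times[0.421,0.424]\times[6,7],\qquad [0.229,0.230]\times[0.034,0.036]\times[26,28].$$

Rescale so that $\dot t_3=1$. In both cases $\dot t_1\in[0,0.17]$, $\dot t_2\in[0,0.11]$ and $\dot f_2\in[0,0.08]$. We then obtain, successively,

$$\dot f_3\in[0,0.08],\quad \dot t_4\in[0.38,0.63],\quad \dot f_4\in[-0.06,0.01],$$

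$$\dot t_5\in[0.47,0.82],\quad \dot f_5\in[-0.03,0.02],\quad \dot t_6\ge0.35 .$$

Also,

$$|\dot h_5|=\frac{|\dot t_4-\dot t_5-h_5(\dot f_4-\dot f_5)|}{f_4-f_5}\le20.$$

So $Y+s\dot Y$ stays in the polydisc for complex $|s|<0.0175$. By Cauchy's estimate, $|\dot\Sigma|\le0.003/0.0175<0.18$. Hence $\dot T>0$. QED.

**Proof of Theorem 5.1.**

*Step 1. Scales.* Let a star denote the solution with $v=0$ and $\nu=\nu_*$. It is the landing solution with data $Y^*$. The product defining $h_k^*$ converges to some $h\ne0$. Moreover,

$$\ln|f_{k+1}^*|=\ln|f_k^*|+\ln|f_{k-1}^*|+O(1),\qquad f_k^*\to0,$$

so $\ln|f_{k+1}^*|/\ln|f_k^*|\to\varphi$.

For $k\ge5$, the sign of $\nu_*f_{k+1}^*$ is the product of the signs of $\nu_*f_k^*$ and $\nu_*f_{k-1}^*$. Thus $\nu_*f_{N-1}^*>0$ for infinitely many $N$. All limits below are taken along these $N$.

Define $\epsilon>0$ and a real number $\Delta$ by

$$\epsilon^2=\nu_*h^2f_{N-1}^*,\qquad h\Delta^3=\epsilon f_N^* .$$

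With $E=|f_{N-1}^*|$, the quantities

$$f_N^*,\quad \Delta^2,\quad E,\quad \Delta,\quad f_{N-2}^*,\quad \epsilon \tag{5.2}$$

have moduli $E^{s+o(1)}$, where $s\approx1.618,\ 1.412,\ 1,\ 0.706,\ 0.618,\ 0.5$, respectively. Also, $C^NE^s\to0$ for all $C,s>0$.

*Step 2. A near miss.* Let $Y$ be complex with $\|Y-Y^*\|\le3^{-N}$, and let a tilde denote its landing solution. On a fixed neighborhood of $Y^*$, the functions $\ln|\tilde f_k|$ and $\ln|\tilde h_k|$ are pluriharmonic and $O(2^k)$. Their gradients are therefore $O(2^k)$. Hence $\tilde f_k\sim f_k^*$ and $\tilde h_k\sim h_k^*$, uniformly for $k\le N$.

Consider the solution with the same $Y$ and with $t_6=\Sigma(Y)+\delta$, where $|\delta|\le N|\Delta|$. Define

$$\rho_5=0,\qquad \rho_k=5\rho_{k-1}+14|\delta|+4|\delta|^2/|\tilde f_k|.$$

By (5.2), $\rho_{N-1}\to0$. Since $|\tilde f_k|\le0.11|\tilde f_{k-1}|$ and $\sum_{k\ge6}|\tilde f_k|<0.001$,

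$$\sum_{k=6}^{N-1}\rho_k|\tilde f_k|\le0.032|\delta|+9N|\delta|^2. \tag{5.3}$$

We claim that, for large $N$, the relative errors of $f_k$ and $h_k$ with respect to $\tilde f_k$ and $\tilde h_k$ are at most $\rho_k$ for $k<N$, and that

$$|t_k-\tilde t_k-\delta|\le|\delta|/2\qquad(6\le k\le N). \tag{5.4}$$

The proof is by induction on $k$. The earlier bounds give $|g_k-\tilde g_k|\le5\rho_{k-1}|\tilde f_k|$, and (5.4) gives $|t_k^2-\tilde t_k^2|\le14|\delta\tilde f_k|+4|\delta|^2$. This proves the bound for $f_k$. The relative error of $h_k$ is then at most $\rho_{k-1}+0.3\rho_k\le\rho_k$. Finally, $|h_kf_k-\tilde h_k\tilde f_k|\le7\rho_k|\tilde f_k|$, so (5.3) gives (5.4) for $k+1$.

The quotient $(t_N-\tilde t_N)/\delta$ is holomorphic in $(\delta,Y)$ and lies within $1/2$ of 1. Let $\kappa_N$ be its value at $(0,Y^*)$, which is real. Now take

$$\|Y-Y^*\|\le4^{-N},\qquad \delta=\Delta w/\kappa_N,$$

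with $w$ in a compact subset of $\mathbb C\setminus\{0\}$. By Cauchy's estimate the quotient is $\kappa_N+o(1)$. Since $\tilde t_N=o(\Delta)$, we obtain, uniformly,

$$t_N\sim\Delta w,\qquad g_N\sim f_N^*,\qquad f_{N-1}\sim f_{N-1}^*,\qquad h_{N-1}\to h.$$

*Step 3. The return.* By (5.1) and (5.2),

$$f_N\sim t_N^2,\quad h_N\to h,\quad t_N-t_{N+1}=O(\Delta^2),\quad g_{N+1}\sim\epsilon^2t_N^2 .$$

Thus $f_N-f_{N+1}=g_N+O(|\Delta|^3)\sim f_N^*$, and $h_{N+1}\sim ht_N^2/f_N^*$. Consequently,

$$D:=t_{N+1}-t_{N+2}\sim\epsilon w^3t_N,\qquad g_{N+2}\sim\nu_*D^2 .$$

We also have the identity

$$1/h_{N+2}=2t_{N+2}+D+(g_{N+1}-g_{N+2})/D .$$

Equations (5.1) are invariant under the scaling $(t,h,f)\mapsto(st,h/s,s^2f)$. Rescale so that $t_{N+2}=1$. The new value of $v$ is

$$\Big(\frac1{t_{N+2}h_{N+2}},\ \frac{f_{N+1}}{t_{N+2}^2},\ \frac{f_{N+2}}{t_{N+2}^2}\Big)-(2,1,1)=:\epsilon\,\Gamma_N(w,Y).$$

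The estimates above show that the holomorphic functions $\Gamma_N$ converge uniformly to

$$\Gamma(w)=w^3v^++w^{-3}v^- .$$

By Cauchy's estimate, $\partial_Y\Gamma_N=O(4^N)$ for $\|Y-Y^*\|\le4^{-N}/2$. The map that takes $v$ to its value after $N+2$ steps is

$$\mathcal R(v)=\epsilon\,\Gamma_N\big(\kappa_NT(v,\nu)/\Delta,\ Y(v,\nu)\big).$$

*Step 4. An attracting cycle.* By Lemma 5.2,

$$\nabla_vT(0,\nu_*)\cdot\Gamma(w)=c_+w^3+c_-w^{-3},\qquad c_\pm>0.$$

This function has a nondegenerate critical point $w_0>0$. For real $\nu$ with $|\nu-\nu_*|\le5^{-N}$, consider the following system in $(Z,w)$:

$$Z=\Gamma_N(w,Y(\epsilon Z,\nu)),\qquad \nabla_vT(\epsilon Z,\nu)\cdot\partial_w\Gamma_N(w,Y(\epsilon Z,\nu))=0. \tag{5.5}$$

It is holomorphic, and it converges uniformly to a system with the nondegenerate solution $(\Gamma(w_0),w_0)$. So for large $N$ it has a unique nearby solution, which is real and continuous in $\nu$.

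Along this solution,

$$T(\epsilon Z,\nu)-\Delta w/\kappa_N=T(0,\nu)+O(\epsilon).$$

At $\nu=\nu_*\pm5^{-N}$, the values of $T(0,\nu)$ have opposite signs. Their moduli are at least a constant times $5^{-lN}$, where $l$ is the order of the zero, and this is much larger than $\epsilon$. So the left-hand side vanishes for some $\nu$. For this $\nu$, the point $v=\epsilon Z$ is fixed by $\mathcal R$.

At this point $\mathcal R'=\mathcal U+\mathcal V$, where

$$\mathcal U=\frac{\epsilon\kappa_N}{\Delta}\,\partial_w\Gamma_N\,\nabla_vT^T=O(\epsilon/|\Delta|),\qquad \mathcal V=O(4^N\epsilon).$$

By (5.5), $\mathcal U^2=0$. Hence, by (5.2),

$$\|(\mathcal R')^2\|=O(16^N\epsilon^2/|\Delta|)\to0 .$$

The fixed point is therefore attracting.

*Step 5. Regularity.* The table and Steps 2 and 3 show that $h_k$, $f_k$ and $f_k-f_{k-1}$ are nonzero along the cycle. So is $t_k$. Indeed, for $6\le k\le N-2$ we have $|\tilde h_k|\ge1.6$, which gives $|\tilde t_k|\ge|\tilde f_k|\gg|\Delta|$. For $N-1\le k\le N+2$, $t_k$ is of exact order $\Delta$. Thus $v$ is a local coordinate on $\mathcal N$, and we have an attracting cycle of $\Phi$. It is regular for Broyden's method.

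For ICUM, scale the vector $a$ of A2 so that $a_j=d_j$. Then $R-R_-$ is a multiple of

$$c_kd+(1-c_k)a,\qquad c_k=(1+\nu)h_k(t_k+t_{k-1}).$$

The table and Steps 2 and 3 give $-1<c_k<5/2$ along the cycle. The largest value is $c_2<2.46+o(1)$. Thus $|c_k|+|1-c_k|<4$. By A2, entry $j$ is strictly largest, so the cycle is regular for ICUM too.

The product of the $\lambda_k$ over one period is $t_{N+2}\sim\Delta w_0$, and $|\Delta|^{1/(N+2)}\to0$. Choose $N$ large and apply Lemma 2.2 with $m=N+2$. QED.

## 6 Final remarks

Under A1, we proved the following for ICUM and for Broyden's method.

(a) Convergence with factor $q$ along the null direction is stable when the reduced matrix has its spectrum in $\mathcal D$, and unstable when an eigenvalue lies strictly outside the bounding curve. For real eigenvalues, the stable range is $(-(\sqrt5-2)/2,\ \sqrt5-2)$.

(b) For a rank-one reduced matrix with eigenvalue slightly above $\sqrt5-2$, convergence is faster than $q$ on open sets of data. For ICUM this requires that row $j$ of $A$ be nonzero.

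(c) Open sets of data give R-factors as small as we wish, in particular smaller than Newton's. For ICUM this requires A2.

These results are local and assume exact arithmetic. Result (b) holds for a whole interval of eigenvalues. Result (c) needs a finely tuned eigenvalue, and we give no lower bound on the size of its open sets. It shows that no positive lower bound on the R-factor can hold for almost all initial data, but it is not a practical acceleration scheme.

The runs of Lopes and Martínez [1995] start far from the root, so our theorems do not explain their iteration counts. We have not determined the typical rate when the spectrum lies far outside $\mathcal D$. In that case ICUM may change other columns, and with them its reduced matrix.
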